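# What the Learner Learns: High-Precision Data Leakage in Layer-by-Layer Training of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private training protocols promise that the party who orders a model learns nothing about the data except the trained weights. We ask how much this exception contains for the training rule of DeepPrivate, which trains a network with square activations one layer at a time. Consider $m$ inputs of dimension $d\ge2$, at least two outputs, and $L$ layers of width $h\ge d$. The inputs and the initial weights have bounded densities with bounded support and are stored in fixed point without overflow. The precision grows while everything else is fixed. We show that a computationally unbounded Learner who knows the initial weights recovers all quantized inputs exactly, up to order and sign, with high probability from $md/h^2+O(\log d\,\log h)$ layers. At least $md/h^2$ layers are necessary, and for $h=d$ the threshold is exactly $\lceil m/d\rceil$. The results hold for every learning rate and every number of gradient steps, and the width need not grow with $m$. If the initial weights are secret, the leaked fraction of the data tends to zero in the same limit.**

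## I. Introduction

A secure training protocol hides the data while it runs, but it must hand over a model at the end. In DeepPrivate, due to Relan, Jiang, Li, Raynor and Kannan [9], workers train a deep neural network (DNN) on coded data, extending the COPML protocol for logistic regression [13]. To keep the degree of the computation low, they use square activations and train one layer at a time. Each finished layer is sent to a remote Learner. Theorem 2 of [9] shows that the Learner learns nothing beyond these layers.

How much do the layers reveal? One might expect a narrow network to be safe, since each layer is far smaller than the dataset and sees only a few of its moments. However, every frozen layer changes the features on which the next layer is trained. The Learner therefore receives the answers to a sequence of different questions about the same data. We determine how much these answers overlap.

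The result depends on who knows the initial weights, which [9] leaves unspecified. There are two natural cases.

1. Known initialization. The buyer in a data market draws the initial weights honestly and secret shares them, or they are public.
2. Secret initialization. The Trusted Initializer, which already supplies the random pads of the protocol, draws the initial weights and never reveals them.

In the high-precision model of Section II, with width at least the input dimension, our contributions are the following.

- With a known initialization, the answers barely overlap. Apart from $O(\log d\,\log h)$ layers' worth of weights, each released weight leaks one data entry's worth of information until the data is exhausted.
- Past this point the quantized inputs can be recovered exactly, up to order and sign. For $h=d$ there is no correction term. For $h\le d^2/4$, a constant-factor excess of weights suffices at every depth $L\ge2$.
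- With a secret initialization, the leaked fraction vanishes.

These statements are information-theoretic, like the guarantees of [9], and do not contradict them. Our decoder is an exhaustive search, and we give no explicit bound on the precision it needs.

### Related works

Haim et al. [4] reconstructed training samples from trained weights in experiments, and compared the number of weights with $md$ heuristically. Loo et al. [7] analyzed reconstruction at infinite width. Wang, Lee and Lei [15] proved reconstruction from a gradient of a wide network.

The closest work is that of Iurada et al. [6], who proposed the law that reconstruction becomes possible once the number of parameters exceeds $md$. Their theorems concern approximate identification from the span of random features, with $m=O(d)$ and $\omega(md\log^2d)$ parameters. Their evidence for deep networks is experimental. Tansley et al. [14] give finite-width guarantees in a linearized setting. Shen et al. [12] study identifiability from the KKT conditions of two-layer polynomial networks.

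For layer-by-layer training we prove such a law with leading constant one in deep networks. We allow arbitrary $m$ at a fixed width, and our theorems concern the actual rounded iterates.

Hyland and Tople [5] studied empirically the privacy that the randomness of training provides. Our measure of leakage is based on Rényi's information dimension [10].

## II. Layer-by-Layer Training as Seen by the Learner

### A. System and Threat Models

The inputs are $X=(x_1,\dots,x_m)\in\mathbb R^{d\times m}$. The labels $Y=(y_1,\dots,y_m)$ form a fixed element of a finite set $\mathcal Y\subset\mathbb R^{\ell\times m}$, such as the set of one-hot label matrices. The Learner is honest-but-curious and computationally unbounded. It knows $\mathcal Y$, $m$, the hyperparameters, and bounds on the inputs and initial weights. It need not know $Y$, and it does not collude with any worker. Throughout,
$$h\ge d\ge2,\qquad \ell\ge2 .$$

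### B. DNN Architecture

There are $L$ fully connected hidden layers of width $h$. Layer $j$ has inputs $a_1,\dots,a_m$, with $a_k=x_k$ for $j=1$. From its own initial weights $(W,V)$, it performs $R\ge1$ gradient steps on the squared loss with learning rate $\eta>0$. With $z_k=Wa_k$ and $\hat y_k=Vz_k^{\circ2}$, one step is
$$W\leftarrow W-\frac{2\eta}{m}\sum_k\big[V^\top(\hat y_k-y_k)\circ z_k\big]a_k^\top,\qquad V\leftarrow V-\frac{\eta}{m}\sum_k(\hat y_k-y_k)(z_k^{\circ2})^\top. \tag{1}$$
Here $\circ$ denotes entrywise products and powers. The final matrix $W^{(j)}$ is released, and the next layer has inputs $(W^{(j)}a_k)^{\circ2}$. This is the rule of [9].

Let $\theta$ collect the initial weights of all layers. In exact arithmetic the released weights are a polynomial map
$$F_Y(\theta,X)=(W^{(1)},\dots,W^{(L)})\in\mathbb R^P,\qquad P=hd+(L-1)h^2 .$$
We write $\rho$ for the generic, that is maximal, rank of the Jacobian $\partial_XF_Y$.

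### C. Quantization and Privacy Measures

The variables $X$ and $\theta$ are independent, and each has a bounded density with bounded support. The inputs are rounded to multiples of $2^{-b}$, giving $\tilde X$. The weights carry $\gamma\ge0$ extra bits, so they are multiples of $\delta=2^{-b-\gamma}$. The rounded initialization is $\tilde\theta$.

Every update and every layer transition may be rounded by any rule, random or not, with error at most $\delta$ per entry. This covers the secure truncation used in [9]. The finite field is large enough that no overflow occurs. The released weights $\tilde W$ then satisfy
$$\|\tilde W-F_Y(\tilde\theta,\tilde X)\|\le C_0\delta, \tag{2}$$
because training is a finite composition of polynomial maps on a bounded set.

We let $b\to\infty$ with everything else fixed. Constants in this limit, such as $C_0$, may depend on everything except $b$ and $\gamma$. The data has entropy $md\,b+o(b)$, and we measure leakage by mutual information with $\tilde X$.

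Training is unaffected by reordering the labelled samples or by changing the sign of an input. Let $\Gamma$ be the group of signed permutations of the columns of $X$. A decoder *recovers the inputs* if its output lies in $\Gamma\tilde X$.

## III. Building Blocks and Notation

### A. Gradients and Algebraic Independence

The *rank* of a space $E$ of polynomials at the points $x_1,\dots,x_g$ is the rank of the linear map $f\mapsto(\nabla f(x_1),\dots,\nabla f(x_g))$ on $E$.

For a set $\mathcal N$ of polynomials, $\operatorname{td}\mathcal N$ denotes its transcendence degree over $\mathbb C$. By the Jacobian criterion, this is the dimension spanned by the gradients of its members at a generic point.

Polynomials whose top-degree parts are algebraically independent are themselves algebraically independent. The same holds with leading monomials in place of top-degree parts.

### B. Sums of Rank-One Tensors

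We use two known results.

**Fact A** (Blomenhofer and Casarotti [1, Theorem 4.8], with Terracini's lemma). The cone of rank-one tensors in $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_4}$ has dimension $d=\sum_in_i-3$. Its tangent spaces at $g$ generic points are linearly independent if $g\le n_1n_2n_3n_4/d-d$.

**Fact B** (Chiantini, Ottaviani and Vannieuwenhoven [3, Theorem 1.1]). Let $D\ge4$ be a power of two, let $md<\binom{d-1+D}{D}$, and let $(D,d,m)\ne(4,4,8)$. For generic $x_1,\dots,x_m\in\mathbb C^d$, the tensor $\sum_kx_k^{\otimes D}$ has only one expression as a sum of $m$ $D$-th powers, up to the order of the summands.

## IV. Reconstruction by the Learner

### A. Decoding

Let $\mathcal K$ be a compact box containing all possible quantized datasets. Given $(\tilde W,\tilde\theta)$, the Learner searches for a grid point $X'\in\mathcal K$ and labels $Y'\in\mathcal Y$ with
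$$\|\tilde W-F_{Y'}(\tilde\theta,X')\|\le C_0\delta, \tag{3}$$
and outputs any such $X'$. By (2), the true dataset passes this test.

### B. Layers as Queries

To analyze the decoder, we replace each layer by a fixed query. Given *reference weights* $(U_j,V_j)$ of the same shapes as the weights of layer $j$, define
$$\varphi_0(x)=x,\qquad \varphi_j=(U_j\varphi_{j-1})^{\circ2},\qquad f_j=\big[V_j^\top V_j\varphi_j\circ U_j\varphi_{j-1}\big]\varphi_{j-1}^\top. \tag{4}$$
The entries of the matrix $f_j$ are forms of degree $2^{j+1}$ in $x$. Let $E_j$ be their complex span, and let $E=E_1\oplus\dots\oplus E_L$.

In a suitable scaling limit, layer $j$ reports $\sum_kf_j(x_k)$ (Lemma 4). We use this limit only to show that a Jacobian minor is a nonzero polynomial. The Learner does not choose the weights or the data.

## V. Leakage and Privacy Guarantees

Our main result counts the directions in data space that the released weights detect. Put
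$$w=\lceil6\log_2h\rceil+1,\qquad c=w(1+8\ln d).$$

**Theorem 1.** *Let $h\ge d\ge2$ and $\ell\ge2$. For all labels, all $R\ge1$ and all $\eta>0$, we have $\rho\le\min\{md,P\}$, and:*

*(a) $\rho\ge\min\{md,(L-c)h^2\}$;*

*(b) if $h=d$, then $\rho=\min\{md,Ld^2\}$;*

*(c) if $h\le d^2/4$, then $\rho\ge\min\{md,(L-1)h^2/64\}$.*

The proof is in Appendix A. For (a), we add samples one at a time. If a sample contributes fewer than $d$ new directions, then the queries that are still unused have transcendence degree below $d$. We show that a layer can contain many unused queries only if this transcendence degree has grown substantially during the last $w$ layers. Since it stays below $d$, few layers are wasted.

### A. Known Initialization

**Theorem 2.** *In the model of Section II, the following hold.*

1. *For every fixed $\gamma$, $\;I(\tilde X;\tilde W,\tilde\theta)=\rho\,b+o(b)$.*
2. *Suppose that one of the bounds (a)–(c) gives $\rho=md$. For every $\varepsilon>0$ there is a $\gamma$ such that, for all large $b$, the decoder (3) recovers the inputs with probability at least $1-\varepsilon$.*
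3. *If $P<md$, then for every fixed $\gamma$, every decoder fails with probability at least $1-P/(md)-o(1)$.*

### B. Secret Initialization

**Theorem 3.** *In the model of Section II, for every fixed $\gamma$,*
$$I(\tilde X;\tilde W)=o(b).$$
*If the Learner also holds side information $S$, then*
$$I(\tilde X;\tilde W,S)\ge\rho\,b-H(\tilde\theta\mid S)-o(b).$$

The initialization therefore acts as a key. When $\rho=md$, the leaked fraction can vanish only if the secret part of this key is asymptotically as long as the dataset, as in Shannon's bound [11]. Theorems 2 and 3 are proved in Appendices B and C.

## VI. Threshold Analysis

Table I restates Theorem 2 in terms of depth.

TABLE I. NUMBER OF LAYERS FOR RECOVERING THE INPUTS AT HIGH PRECISION WITH A KNOWN INITIALIZATION.

| Width | Necessary | Sufficient |
|---|---|---|
| $h=d$ | $L\ge m/d$ | $L\ge m/d$ |
| $h\ge d$ | $L\ge md/h^2$ | $L\ge md/h^2+O(\log d\,\log h)$ |
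| $d\le h\le d^2/4$ | $L\ge md/h^2$ | $L\ge 1+64\,md/h^2$ |

Some additive term is needed in the second row. Given the earlier layers, layer $j$ depends on the data only through $\sum_kx_k^{\otimes2^{j+1}}$ and $\sum_ky_k\otimes x_k^{\otimes2^j}$. For $d=2$ and fixed $\ell$ this gives $\rho=O(2^L)$. Thus $m=h^2$ samples require $\Omega(\log h)$ layers, although $md/h^2=2$.

The assumptions on $h$ and $\ell$ are also needed. The released weights depend on $X$ only through $W^{(1)}$ and $W^{(1)}X$, so $\rho\le hd+mh$. For $h<d$ and large $m$, this is less than $md$. For $\ell=R=1$, the update of a layer is determined by the symmetric matrix $\sum_k(\hat y_k-y_k)a_ka_k^\top$, so each layer adds at most $h(h+1)/2$ to $\rho$.

## VII. Conclusion and Future Research

At high precision and with a known initialization, a deep network of width $h\ge d$ trained layer by layer leaks almost as much as its weights can hold. Keeping the initialization secret removes the leading term of this leakage, although it is not a differential privacy guarantee. Explicit precision bounds, an efficient decoder, and convolutional layers remain open.

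## Appendix A: Rank Proof

We first reduce training to the queries (4). We then prove two lemmas about single layers and deduce Theorem 1.

**Lemma 4.** *For any real reference weights and any real points $\bar x_1,\dots,\bar x_m$, the rank of $E$ at these points is at most $\rho$.*

*Proof.* For $\tau>0$ put $s_j=\tau^{2^j3^{L-j}}$, so that $s_{j+1}^3=s_j^2$. Train on $X=s_1^3\bar X$, and initialize layer $j$ at $(s_j^{-2}U_j,\,s_j^{-3}V_j)$. In that layer write $s=s_j$ and
$$a_k=s^3\bar a_k,\qquad W=s^{-2}\bar W,\qquad V=s^{-3}\bar V,\qquad \bar z_k=\bar W\bar a_k .$$
Then (1) becomes
$$\bar W\leftarrow\bar W-s^2\frac{2\eta}m\sum_k\big[\bar V^\top(\bar V\bar z_k^{\circ2}-sy_k)\circ\bar z_k\big]\bar a_k^\top,$$
$$\bar V\leftarrow\bar V-s^4\frac\eta m\sum_k(\bar V\bar z_k^{\circ2}-sy_k)(\bar z_k^{\circ2})^\top .$$
The next layer has inputs $s_j^2\bar z_k^{\circ2}=s_{j+1}^3\bar z_k^{\circ2}$.

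By induction, all barred quantities are polynomials in $(\tau,\bar X)$. At $\tau=0$ we have $\bar W=U_j$, $\bar V=V_j$ and $\bar a_k=\varphi_{j-1}(\bar x_k)$ throughout layer $j$. Hence $W^{(j)}-s_j^{-2}U_j$ is a polynomial in $(\tau,\bar X)$ whose value at $\tau=0$ is
$$-\frac{2R\eta}m\sum_kf_j(\bar x_k).$$
The Jacobian of these limits with respect to $\bar X$ has the rank in the statement. A nonzero minor stays nonzero for small $\tau>0$. □

The second part of the next lemma uses the Wronskian argument of Newman and Slater [8].

**Lemma 5.** *For $i\in[h]$ let $v_i=(1,i,0,\dots,0)\in\mathbb R^\ell$. Define $h^2$ quartics by*
$$g_{ii'}(z)=\Big(\sum_{k\in[h]}(v_i\cdot v_k)z_k^2\Big)z_iz_{i'} .$$

1. *Their span has rank $h^2$ at the standard basis vectors $e_1,\dots,e_h$.*
2. *If $n\ge h^6$, they remain linearly independent after the substitution $z_i=(1+iu)^n$, where $u$ is a variable.*

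*Proof.* Let $g=\sum\lambda_{ii'}g_{ii'}$. Then $\partial_ig(e_i)=4\|v_i\|^2\lambda_{ii}$, and for $i\ne i'$,
$$\begin{pmatrix}\partial_{i'}g(e_i)\\ \partial_ig(e_{i'})\end{pmatrix}=\begin{pmatrix}\|v_i\|^2&v_i\cdot v_{i'}\\ v_i\cdot v_{i'}&\|v_{i'}\|^2\end{pmatrix}\begin{pmatrix}\lambda_{ii'}\\ \lambda_{i'i}\end{pmatrix}.$$
This matrix is invertible because $v_i$ and $v_{i'}$ are not parallel. Part 1 follows.

The quartics involve at most $h^3$ monomials. The substitution turns these into $n$-th powers of pairwise non-proportional polynomials of degree four. It suffices to show that these powers are linearly independent.

Suppose that $Q_1^n,\dots,Q_\nu^n$ is a minimal dependent family. After dividing by their greatest common divisor, the $Q_i$ have no common root and all have the same degree $\beta\ge1$. The Wronskians of the subfamilies of size $\nu-1$ are nonzero and proportional to one another. Their degree is at most $(\nu-1)n\beta$.

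At any point, omit a $Q_i$ that does not vanish there. This shows that the Wronskian vanishes at that point to order at least $(n-\nu+2)\sum_i\operatorname{ord}Q_i$. Summing over all points gives
$$\nu\beta(n-\nu+2)\le(\nu-1)n\beta .$$
Hence $n\le\nu(\nu-2)<h^6$, a contradiction. □

Now choose the entries of the reference weights and of $x_1,\dots,x_m$ to be real and algebraically independent over $\mathbb Q$. Let $K_j$ be the field generated by the points and the reference weights of layers $1,\dots,j$. We have $\operatorname{td}\varphi_j=d$, since identity blocks as weights produce the features $x_1^{2^j},\dots,x_d^{2^j}$ in the coordinates of $x$. For a subspace $\Lambda\subseteq\mathbb C^{h\times h}$, let $f_j(\Lambda)$ be the space of linear combinations of the entries of $f_j$ with coefficient matrix in $\Lambda$.

**Lemma 6.** *Let $0\le j\le L-w$ and $0\le t<r\le d$. Let $\mathcal N$ be a finite-dimensional space of polynomials with a basis over $K_j$ and with $\operatorname{td}\mathcal N=d-r$. If*
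$$\operatorname{td}\big(\mathcal N\cup f_{j+w}(\Lambda)\big)\le d-r+t, \tag{5}$$
*then $\dim\Lambda\le8th^2/r$.*

*Proof.* Regard the weights of layers $j+1,\dots,j+w$ as variables. By the Jacobian criterion, (5) is a closed algebraic condition over $K_j$ on these weights and on $\Lambda$. Grassmannians are projective. Hence the weights for which some $\Lambda$ with $\dim\Lambda>8th^2/r$ satisfies (5) form an algebraic set defined over $K_j$. Our weights are algebraically independent over $K_j$, so it suffices to find one complex choice of weights outside this set.

Since $\operatorname{td}\varphi_j=d$, there are components $p_1,\dots,p_r$ of $\varphi_j$ that are algebraically independent over $\mathbb C(\mathcal N)$. Put $n=2^{w-1}\ge h^6$.

*Case $r\ge2$.* Choose a map $\pi:[h]\to\{2,\dots,r\}$ that takes each value at most $\lceil h/(r-1)\rceil\le2h/r$ times. Let row $i$ of $U_{j+1}$ compute $p_1+ip_{\pi(i)}$. Take $U_{j+2}=\dots=U_{j+w}=I$, and let $V_{j+w}$ have columns $v_i$. The entries of $f_{j+w}$ are then $g_{ii'}(z)$, where
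$$z_i=(p_1+ip_{\pi(i)})^n .$$
Setting $p_1=1$ and $p_2=\dots=p_r=u$ shows, by Lemma 5, that these entries are linearly independent.

View $f_{j+w}(\Lambda)$ as a space of forms in the variables $p_1,\dots,p_r$. By (5), its transcendence degree is at most $t$. If $t=0$, this forces $\Lambda=0$.

Let $t\ge1$, and fix a monomial order. The exponent vectors of the leading monomials of $f_{j+w}(\Lambda)$ span a space of dimension at most $t$. Each of these monomials involves at most three variables other than $p_1$. Choosing a basis among the exponent vectors, we see that together they involve at most $3t$ variables other than $p_1$.

Keep these variables and $p_1$, and set all the others to zero. This preserves every leading monomial, so it is injective on $f_{j+w}(\Lambda)$. Afterwards there are at most $s=6th/r+1\le7th/r$ distinct polynomials among the $z_i$. Moreover,
$$g_{ii'}=\Big(\sum_kz_k^2+i\sum_kkz_k^2\Big)z_iz_{i'} .$$
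So all the $g_{ii'}$ lie in the span of two fixed polynomials times the products $z_iz_{i'}$. Therefore $\dim\Lambda\le s(s+1)\le64(th/r)^2$. We also have $\dim\Lambda\le h^2$, and the geometric mean of these two bounds is $8th^2/r$.

*Case $r=1$.* Here $t=0$. Choose a component $p_2$ of $\varphi_j$ that is algebraically independent of $p_1$, and use the construction above with $\pi\equiv2$. The entries of $f_{j+w}$ are linearly independent. They span a proper subspace $T$ of the binary forms of degree $4n$ in $(p_1,p_2)$.

Suppose that two linearly independent forms of this degree were algebraic over $\mathbb C(\mathcal N)$. Their ratio would make $p_2/p_1$ algebraic, and then either form would make $p_1$ algebraic. This contradicts the choice of $p_1$. So the algebraic forms make up at most a line.

The group $GL_2$ acts irreducibly on binary forms of degree $4n$. Hence some translate of $T$ meets that line only in zero. We realize this translate by changing $U_{j+1}$. Then (5) forces $\Lambda=0$. □

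*Proof of Theorem 1, upper bound and (a).* The Jacobian has $P$ rows and $md$ columns, which gives the upper bound. By Lemma 4, it remains to bound the rank of $E$ at $x_1,\dots,x_m$ from below. For $0\le\mu<m$ let
$$N_\mu=\{f\in E:\nabla f(x_1)=\dots=\nabla f(x_\mu)=0\}.$$
If $\operatorname{td}N_\mu=d$, then $f\mapsto\nabla f(x_{\mu+1})$ maps $N_\mu$ onto $\mathbb C^d$, because $x_{\mu+1}$ is generic over the field defining $N_\mu$. If this holds for every $\mu<m$, the rank is $md$.

Otherwise, fix $\mu$ with $\operatorname{td}N_\mu<d$. Let $G_j\subseteq E_j$ be the projection of $N_\mu\cap(E_1\oplus\dots\oplus E_j)$ to $E_j$. Then $G_j$ has a basis over $K_j$, and $\dim N_\mu=\sum_j\dim G_j$. Put
$$r_j=d-\operatorname{td}(G_1\oplus\dots\oplus G_j).$$
The nonzero elements of the $G_j$ are top-degree parts of elements of $N_\mu$. Hence
$$d=r_0\ge r_1\ge\dots\ge r_L\ge1 .$$

We may assume $L>c$. For $j\ge w$, apply Lemma 6 with $\mathcal N=G_1\oplus\dots\oplus G_{j-w}$, $r=r_{j-w}$ and $t=r_{j-w}-r_j$. Take $\Lambda$ to be the preimage of $G_j$ in $\mathbb C^{h\times h}$. Using $1-y\le\ln(1/y)$, we get
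$$\dim E_j-\dim G_j=h^2-\dim\Lambda\ge h^2\Big(1-8\ln\frac{r_{j-w}}{r_j}\Big).$$
The logarithms telescope within each residue class modulo $w$, so their sum is at most $w\ln d$. The rank of $E$ is therefore at least
$$\dim E-\dim N_\mu\ge h^2(L-w+1-8w\ln d)\ge(L-c)h^2. \qquad\square$$

**Lemma 7.** *Suppose that for each $j$ there are reference weights and $g_j$ points at which $E_j$ has rank $g_jd$. Then $\rho\ge d\min\{m,\sum_jg_j\}$.*

*Proof.* Each hypothesis says that a certain minor, formed from $g_jd$ entries of $f_j$ and a group of $g_j$ points, is a nonzero polynomial. So all these minors are nonzero for generic weights and points.

Form the square matrix of gradients of all the chosen entries at all the points, and multiply the points of group $j$ by $\tau^j$. The block belonging to layer $i$ and group $j$ is multiplied by $\tau^{j(2^{i+1}-1)}$. By the rearrangement inequality, the highest possible power of $\tau$ in the determinant arises only by matching each layer with its own group. Its coefficient is the product of the minors.

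Thus all the gradient conditions are independent for large $\tau$. We delete or add points until there are $m$, and apply Lemma 4. □

*Proof of Theorem 1(b) and (c).* With identity blocks as weights, the inputs to any layer include a fixed power of each coordinate of $x$. This change of variables has an invertible Jacobian at generic points, so it preserves generic ranks.

Using only $d$ neurons of layer $j$, part 1 of Lemma 5 now allows $g_j=d$ for every $j$. By Lemma 7, this proves (b). It also proves (c) when $h\le8d$.

Let $8d<h\le d^2/4$, so that $d>32$, and let $j\ge2$. Put $q=\lfloor h/d\rfloor-1$. Then $7\le q\le d/4$ and $q\ge7h/(9d)$. Let $p_1,\dots,p_d$ be the coordinate powers entering layer $j-1$. Split $p_2,\dots,p_d$ into four blocks, and let $S_i$ be the span of $p_1$ and block $i$. Choose the dimensions of these spaces to be
$$n_1=n_3=q,\qquad n_2=\lfloor\tfrac{d+3}2\rfloor-q,\qquad n_4=\lceil\tfrac{d+3}2\rceil-q .$$
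Both $n_2$ and $n_4$ lie in $[d/4,d/2]$.

The products $S_1S_2$ and $S_3S_4$ lie in the span of at most $d+qd\le h$ squares of the forms $p_a^2$ and $(p_a+p_{a'})^2$. Let layer $j-1$ compute these squares. In layer $j$, take $U_j=I$ and let all columns of $V_j$ equal one unit vector. Then $E_j$ contains $Q\cdot S_1S_2S_3S_4$, where $Q=\|\varphi_{j-1}\|^2$.

By Euler's identity, a form $f$ of positive degree satisfies $\nabla(Qf)(x)=0$ if and only if $\nabla f(x)=0$, provided $Q(x)\ne0$. So the factor $Q$ does not change the generic rank.

The monomials of $S_1S_2S_3S_4$ parametrize a dense subset of the $d$-dimensional cone in Fact A. Their gradient conditions at a generic point correspond to its tangent space. Fact A therefore allows any integer $g_j$ up to
$$\Big(\frac{q^2}{16}-1\Big)d\ \ge\ \frac{33}{784}\,q^2d\ \ge\ \frac{h^2}{40d}\ \ge\ \frac{h^2}{64d}+1 .$$
Lemma 7 gives (c). □

## Appendix B: Leakage Proof

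We use the following standard property of information dimension.

**Lemma 8.** *Let $Z$ have a bounded density with bounded support, and let $\Phi$ be a polynomial map of generic rank $r$. Let $\tilde\Phi$ be a random point of the $\delta$-grid with $\|\tilde\Phi-\Phi(Z)\|=O(2^{-b})$. For fixed $\gamma$, $H(\tilde\Phi)=rb+o(b)$.*

*Proof.* The values of $\Phi(Z)$ lie in a bounded semialgebraic set of dimension $r$. Such a set is covered by $O(2^{rb})$ balls of radius $2^{-b}$ [16]. Hence $\tilde\Phi$ takes $O(2^{rb})$ values, which gives the upper bound.

For the lower bound, choose a compact set $\Omega$ of probability at least $1-\varepsilon$ on which the rank is $r$. Near each point of $\Omega$, some $r$ components of $\Phi$ belong to a coordinate system. So each value of $\tilde\Phi$ has probability $O(2^{-rb})$ given $Z\in\Omega$. Hence $H(\tilde\Phi)\ge(1-\varepsilon)(rb-O(1))$, and $\varepsilon$ is arbitrary. □

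*Proof of Theorem 2, parts 1 and 3, and of Theorem 3.* Let $\theta$ have $n_\theta$ entries. As functions of $(\theta,X)$, the maps $X$, $(F_Y,\theta)$ and $(X,F_Y,\theta)$ have generic ranks $md$, $\rho+n_\theta$ and $md+n_\theta$. By (2) and Lemma 8,
$$I(\tilde X;\tilde W,\tilde\theta)=\rho b+o(b).$$
Since $\rho\le P$ and $\Gamma$ is finite, Fano's inequality gives part 3.

Every increment in (1) has degree at least two in the weights. Thus the linear part of $F_Y$ at $\theta=0$ is the projection onto the initial matrices $W$. In particular,
$$\operatorname{rank}\partial_\theta F_Y(0,X)=P\quad\text{for every }X. \tag{6}$$
So $F_Y$ and $(X,F_Y)$ have generic ranks $P$ and $md+P$. Lemma 8 gives $I(\tilde X;\tilde W)=o(b)$. The last claim of Theorem 3 follows from
$$I(\tilde X;\tilde W,\tilde\theta)\le I(\tilde X;\tilde W,S)+H(\tilde\theta\mid S). \qquad\square$$

## Appendix C: Recovery Proof

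Assume the hypothesis of part 2 of Theorem 2. Full rank identifies the data only locally. We show that every spurious solution moves with $\theta$, and is therefore unlikely to lie near the data grid.

**Lemma 9.** *For almost every $X$, the following holds. If $X'$ is real, $Y'\in\mathcal Y$, and $F_{Y'}(\theta,X')=F_Y(\theta,X)$ for all $\theta$, then $X'\in\Gamma X$.*

*Proof.* Fix the initial weights of the first $L-1$ layers. Both datasets produce the same frozen matrices, and hence the same feature map $\varphi$. In layer $L$, set all neurons to zero except one, with weights $(u,v)$. The other neurons stay zero.

The step (1) has the form $\mathrm{id}+T_2+T_5$, where $T_i$ is homogeneous of degree $i$ in $(u,v)$. The $u$-components of $T_2$ and $T_5$ are
$$\frac{2\eta}m\sum_k(v\cdot y_k)(u\cdot a_k)a_k\qquad\text{and}\qquad-\frac{2\eta}m\|v\|^2\sum_k(u\cdot a_k)^3a_k .$$
The first expression determines $\sum_ky_k\otimes a_ka_k^\top$, and hence all of $T_2$.

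The $R$-th iterate has quadratic part $RT_2$. Its quintic part is $RT_5$ plus terms determined by $T_2$. Comparing the two datasets therefore gives
$$\sum_k\varphi(x_k)^{\otimes4}=\sum_k\varphi(x_k')^{\otimes4}.$$
By (6), the frozen matrices range over a set with nonempty interior. So this polynomial identity holds for all matrices. We can make any $(\xi\cdot x)^{2^{L-1}}$, with $\xi\in\mathbb R^d$, a linear combination of the features. It follows that
$$\sum_kx_k^{\otimes D}=\sum_kx_k'^{\otimes D},\qquad D=2^{L+1}.$$

It remains to check the hypotheses of Fact B. In case (a),
$$md\le(L-w)h^2\le2^{L-w}h^6\le D<\binom{d-1+D}{D}.$$
In cases (b) and (c), we use $D\ge4L$ and $\binom{d+3}4\ge\max\{5d^2/4,\,d^4/24\}$ to get
$$\binom{d-1+D}{D}\ge\frac{D+1}5\binom{d+3}4>\max\Big\{Ld^2,\frac{Ld^4}{30}\Big\}\ge md .$$
Finally, $D=4$ occurs only in case (b) with $m\le d$, so the exceptional triple does not arise. By Fact B the summands agree up to order, and real vectors with equal $D$-th powers agree up to sign. □

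Call $(\theta,X)$ *regular* if the following holds for every real $X'$ and every $Y'\in\mathcal Y$ with $F_{Y'}(\theta,X')=F_Y(\theta,X)$. The Jacobian $\partial_XF_{Y'}(\theta,X')$ is injective, and at least one of these conditions holds:

- (A) $X'=\sigma X$ for some $\sigma\in\Gamma$ such that $F_{Y'}(\cdot,\sigma\,\cdot)=F_Y$ identically.
- (B) $\partial_\theta F_{Y'}(\theta,X')\ne\partial_\theta F_Y(\theta,X)$.

**Lemma 10.** *The irregular points lie in a closed set of measure zero.*

*Proof.* They form a semialgebraic set, so it suffices to show that its interior is empty. Suppose not. By semialgebraic choice and generic smoothness [2], there is an open box on which a violating solution is given by a fixed $Y'$ and a $C^1$ map $X'=\psi(\theta,X)$. Since $\rho=md$, we may shrink the box so that $\partial_XF_Y$ is injective on it.

Differentiating $F_{Y'}(\theta,\psi)=F_Y(\theta,X)$ in $X$ shows that $\partial_XF_{Y'}(\theta,\psi)$ has rank $md$. So the violation must be that (A) and (B) both fail. Differentiating in $\theta$ now gives $\partial_\theta\psi=0$.

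Thus $\psi$ depends only on $X$, and the equality extends to all $\theta$ because it is polynomial in $\theta$. By Lemma 9, some $\sigma\in\Gamma$ satisfies $\psi(X)=\sigma X$ on a set of positive measure. Then $F_{Y'}(\cdot,\sigma\,\cdot)=F_Y$ identically, so (A) holds on that set. This is a contradiction. □

*Proof of Theorem 2, part 2.* Choose a finite union $\Omega$ of compact boxes of regular points, with probability greater than $1-\varepsilon/2$. For large $b$, the event $(\theta,\tilde X)\in\Omega$ also has probability at least $1-\varepsilon/2$. By (2) and (3), every pair accepted by the decoder satisfies
$$\|F_{Y'}(\theta,X')-F_Y(\theta,\tilde X)\|\le C\delta . \tag{7}$$

For each $Y'$, consider the compact set of triples $(\theta,X,X')\in\Omega\times\mathcal K$ with $F_{Y'}(\theta,X')=F_Y(\theta,X)$. By regularity, we can cover it by finitely many bounded open boxes $B_\theta\times B\times B'$ and choose $\kappa>0$ so that, on each box,
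$$\|F_{Y'}(\theta,X_1)-F_{Y'}(\theta,X_2)\|\ge\kappa\|X_1-X_2\|\qquad(\theta\in B_\theta,\ X_1,X_2\in B'). \tag{8}$$
We can also arrange that each box has one of two types.

- Type A: $\sigma B\subseteq B'$ for some $\sigma$ as in (A).
- Type B: one fixed entry of $\partial_\theta\big(F_{Y'}(\theta,X')-F_Y(\theta,X)\big)$ has absolute value at least $\kappa$ throughout the box.

By compactness, once $\delta$ is small, every triple $(\theta,\tilde X,X')\in\Omega\times\mathcal K$ satisfying (7) lies in one of these boxes.

In a box of type A, (7) and (8) give $\|X'-\sigma\tilde X\|\le C\delta/\kappa$. For large $\gamma$ this is less than $2^{-b}$. Both points lie on the data grid, so $X'=\sigma\tilde X$.

Consider a box of type B, and let $\zeta$ be the coordinate of $\theta$ in its distinguished derivative. Fix $\tilde X$ and all other coordinates of $\theta$. Divide the range of $\zeta$ into $O(2^b)$ intervals of length $2^{-b}$.

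As $\zeta$ runs over one interval, (7) and (8) confine $X'$ to a set of diameter $O(2^{-b})$. This set contains $O(1)$ grid points. By the derivative bound, each of them satisfies (7) only on a set of values of $\zeta$ of length $O(\delta)$. The total length is thus $O(2^b\delta)=O(2^{-\gamma})$.

Since $\theta$ has a bounded density and is independent of $\tilde X$, the probability that some accepted pair lies in a box of type B is $O(2^{-\gamma})$. We choose $\gamma$ large enough to make this at most $\varepsilon/2$. The decoder then fails with probability at most $\varepsilon$ for all large $b$. □
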